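\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[left=30mm, top=20mm, right=20mm, bottom=20mm, nohead, footskip=7mm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}

\begin{document}

\title{Explicit inequalities for the attainable set\\ of the rank $4$ step $2$ free Carnot group\\ with positive controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a complete description of the set attainable with positive controls on the free Carnot group of rank $4$ and step $2$.
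Equivalently, we determine which six numbers are the probabilities $P(\xi_i<\xi_j)$ for four independent random variables without ties.
The answer for three variables goes back to Trybu{\l}a (1961).
We prove that every attainable point is a product of five factors taken alternately from two complementary Heisenberg semigroups.
Elimination of the parameters of this product reduces membership to a finite list of explicit inequalities, each with at most one square root.
We also list seven types of algebraic surfaces which, together with the faces of the unit cube, contain the boundary of the set of probabilities.
The boundary is studied by first and second order optimality conditions, and the interior is filled in by random reflections.
\end{abstract}

\section{\label{sec-intro}Introduction}

Let $G$ be the free Carnot group of rank $r$ and step $2$.
Its elements are pairs $(x,y)$, where $x\in\R^r$ and $y$ is a skew-symmetric $r\times r$ matrix, and the product is
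$(x,y)\cdot(x',y')=(x+x',\,y+y'+xx'^T-x'x^T)$.
We study the left-invariant system
\begin{equation}
\label{eq-system}
\dot x_i=u_i,\qquad \dot y_{ij}=x_iu_j-x_ju_i,\qquad u_1,\dots,u_r\geqslant 0,
\end{equation}
with bounded measurable controls.
The points attainable from the identity form a semigroup $\A$, the free two-step nilpotent Lie semigroup of H.~Abels and \`E.\,B.~Vinberg~\cite{abels-vinberg}.

We use the coordinates $p_{ij}=\int x_i\,dx_j$, $i\neq j$, so that $p_{ij}+p_{ji}=x_ix_j$ and $p_{ij}-p_{ji}=y_{ij}$.
The \emph{dilations} $(x_i,p_{ij})\mapsto(\lambda_ix_i,\lambda_i\lambda_jp_{ij})$, $\lambda_i>0$, map $\A$ to itself.
So the problem is to find the section
$$
\B=\{(p_{ij})_{i<j} \mid (x,y)\in\A,\ x=(1,\dots,1)\}\subset[0,1]^{r(r-1)/2}.
$$
If the functions $x_i(t)$ are read as distribution functions, then $\B$ becomes the set of all collections
$p_{ij}=P(\xi_i<\xi_j)$, where $\xi_1,\dots,\xi_r$ are independent and $P(\xi_i=\xi_j)=0$ for $i\neq j$, see~\cite{abels-vinberg}.

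For $r=3$ this set was found by S.~Trybu{\l}a~\cite{trybula3}.
It is cut out of the cube by the inequality
$$
\min(p_{12}+p_{23}p_{31},\ p_{23}+p_{31}p_{12},\ p_{31}+p_{12}p_{23})\leqslant 1
$$
and by the same inequality for the transposed matrix.
The same description arose in random utility theory~\cite{suck}, in the study of dice~\cite{dice-model} and in the theory of Lie semigroups~\cite{abels-vinberg}.
For more variables the conditions on triples are not sufficient~\cite{dice-model}.
Much of the work on $r>3$ concerns the cyclic probabilities $p_{12},p_{23},\dots,p_{r1}$ alone~\cite{usiskin,trybulan,vuksanovic-hildebrand};
the law of the whole ranking is studied in~\cite{turvey}.
We are not aware of an explicit description of $\B$ for any $r>3$.
A.\,V.~Podobryaev~\cite{podobryaev} recovered the case $r=3$ from the Pontryagin maximum principle and second order optimality conditions,
and conjectured that these tools would be of use in higher rank.

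Here we solve the problem for $r=4$.
Let $\A_{ab}$ be the Heisenberg semigroup attainable with the controls $u_a,u_b$ alone.
We prove that
\begin{equation}
\label{eq-factorization}
\A=\bigcup\ \A_{ab}\cdot\A_{cd}\cdot\A_{ab}\cdot\A_{cd}\cdot\A_{ab},
\end{equation}
where the union is over the six pairs $\{a,b\}$, and $\{c,d\}$ is the complementary pair.
In terms of probabilities, $p\in\B$ if and only if there are independent random variables,
two with values in $\{-2,0,2\}$ and two with values in $\{-1,1\}$, such that $P(\xi_i<\xi_j)\leqslant p_{ij}$ for all $i\neq j$.
We then eliminate the unknown distributions.
What remains is to substitute, for each ordering of the indices, at most thirteen explicit points into a fixed system of linear and quadratic inequalities.
As an application we find how nontransitive a cycle of four dice with equal winning probabilities can be if the opposite dice are evenly matched.
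The answer is $0.6521\ldots$, in place of the classical $2/3$.

Our treatment of the boundary follows the plan of~\cite{podobryaev}, which was also used on the Cartan group in~\cite{ardentov-ledonne-sachkov}.
A list of boundary trajectories does not yet give inequalities, because $\B$ is not convex even along coordinate lines (Corollary~\ref{cor-dice}).
Two further facts close this gap.
First, each product in~\eqref{eq-factorization} has a star-shaped section, so it is enough to cover $\partial\B$.
Second, the conditions for belonging to such a product are concave in its free parameters, so it is enough to test extreme points.

Section~\ref{sec-words} introduces the products of Heisenberg semigroups.
Section~\ref{sec-optimality} derives the optimality conditions, and Section~\ref{sec-types} divides the extremals into three types.
These types are treated in Sections~\ref{sec-bang}--\ref{sec-mixed}, and the faces of the cube in Section~\ref{sec-cube}.
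The parameters are eliminated in Section~\ref{sec-elimination}.
The main theorem and its application are in Section~\ref{sec-conclusion}.

\section{\label{sec-words}Words and Heisenberg factors}

From now on $r=4$, and $(a,b,c,d)$ stands for an ordering of $1,2,3,4$.
An \emph{arc} of the letter $i$ is a time interval on which the control is the $i$-th coordinate vector.
A \emph{word} is a finite concatenation of arcs.
If its letters are $i_1,\dots,i_n$ and the durations are $t_1,\dots,t_n$, then at its endpoint $x_i$ is the total duration of the letter $i$, and
\begin{equation}
\label{eq-word}
p_{ij}=\sum_{l<m,\ i_l=i,\ i_m=j}t_lt_m.
\end{equation}
A word is \emph{reduced} if the durations are positive and neighbouring letters are different.
A \emph{factor} is a string of consecutive arcs.
Reversal of a word replaces each $p_{ij}$ by $p_{ji}$.

The first statement is standard; the reduction in its proof is of the kind used by M.~Stoll~\cite{stoll}.

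\begin{proposition}
\label{prop-basic}
Each point of $\A$ is the endpoint of a word.
The set $\B$ is compact, semialgebraic and equal to the closure of its interior.
\end{proposition}

\begin{proof}
Fix the durations of all letters except $i$.
The endpoint depends on the remaining durations through the four linear functions $x_i$ and $p_{ij}$, $j\neq i$.
By Carath\'eodory's theorem for cones, four arcs of $i$ suffice.
So every word can be replaced by one with at most $16$ arcs, and the endpoints of words form a closed semialgebraic set.
This set is dense in $\A$, hence equal to $\A$.
By Krener's theorem~\cite{agrachev-sachkov}, the attainable set of a bracket generating system lies in the closure of its interior.
The same follows for $\B$, since dilations identify $\A\cap\{x_1,\dots,x_4>0\}$ with $(0,\infty)^4\times\B$.
\end{proof}

We write $\{ab\}$ for an arbitrary, possibly empty, word in the letters $a,b$.
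If these letters have total durations $t,t'$ in it, then its own contribution to $p_{ab}$ can be any number in $[0,tt']$.
Let $\E_{ab}\subset\B$ be the set of the endpoints, with $x=(1,1,1,1)$, of the words
$$
\{ab\}\{cd\}\{ab\}\{cd\}\{ab\},
$$
and let $\E$ be the union of the six sets $\E_{ab}$.
Record the durations of the letters in these five factors by probability vectors
$\va=(a_1,a_2,a_3)$, $\vb=(b_1,b_2,b_3)$, $(c_1,c_2)$, $(d_1,d_2)$, and put
$L(\va,\vb)=a_1b_2+a_1b_3+a_2b_3$.
By~\eqref{eq-word}, $p\in\E_{ab}$ if and only if there are such vectors with
\begin{gather}
p_{ac}=a_1+a_2c_2,\quad p_{ad}=a_1+a_2d_2,\quad p_{bc}=b_1+b_2c_2,\quad p_{bd}=b_1+b_2d_2,\label{eq-cross}\\
d_1c_2\leqslant p_{dc},\qquad c_1d_2\leqslant p_{cd},\label{eq-cd}\\
L(\vb,\va)\leqslant p_{ba},\qquad L(\va,\vb)\leqslant p_{ab}.\label{eq-ab}
\end{gather}
We shall use the evident inequalities
\begin{equation}
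\label{eq-L}
L(\vb,\va)\leqslant(b_1+b_2)(a_2+a_3)\leqslant 1-L(\va,\vb)
\end{equation}
and the notation
\begin{equation}
\label{eq-alpha}
\alpha=p_{ad}-p_{ac},\qquad \beta=p_{bd}-p_{bc}.
\end{equation}

\begin{proposition}
\label{prop-star}
The set $\E_{ab}$ is compact and star-shaped with respect to the center $(\frac12,\dots,\frac12)$ of the cube.
\end{proposition}

\begin{proof}
Compactness is clear.
Conditions~\eqref{eq-cross}--\eqref{eq-ab} say that there are independent variables $\xi_a,\xi_b\in\{-2,0,2\}$ and $\xi_c,\xi_d\in\{-1,1\}$
with $P(\xi_i<\xi_j)\leqslant p_{ij}$ for all $i\neq j$.
Multiply them by independent random signs, each equal to $+1$ with probability $\lambda$.
The new variables $\xi_i'$ take values in the same sets, and
\begin{align*}
P(\xi'_i<\xi'_j)&=\lambda^2P(\xi_i<\xi_j)+(1-\lambda)^2P(\xi_j<\xi_i)+\lambda(1-\lambda)P(\xi_i+\xi_j\neq0)\\
&\leqslant\lambda p_{ij}+(1-\lambda)p_{ji}.
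\end{align*}
For $\frac12\leqslant\lambda\leqslant1$ the right-hand side runs over the segment from the center to $p$.
\end{proof}

\section{\label{sec-optimality}Optimality conditions}

Let $p\in\B$, and let $f$ be an analytic function on an open box around $p$ with $f(p)=0$ and $df(p)\neq0$.
Suppose that each partial derivative of $f$ vanishes either identically or nowhere.
We call $p$, together with $f$, a \emph{regular point} in the following two cases.

(I) All coordinates of $p$ lie in $(0,1)$, and $f\leqslant0$ at all points of $\B$ in the box.

(II) We have $p_{cd}=1$ for one pair, the other five coordinates lie in $(0,1)$, the function $f$ does not depend on $p_{cd}$,
and $f\leqslant0$ at all points of $\B\cap\{p_{cd}=1\}$ in the box.

In Sections~\ref{sec-optimality}--\ref{sec-mixed} we fix a regular point $p$ and a reduced word $w$ that ends at it.
Define a skew-symmetric matrix $R$ by $df(p)=\sum_{i<j}R_{ij}\,dp_{ij}$.
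In case~(II) we replace the zero entry $R_{cd}=-R_{dc}$ by a sufficiently large positive number.
Along $w$ put
$$
h_i(t)=\sum_jR_{ji}x_j(t).
$$
Up to additive constants these are the adjoint variables of the maximum principle, which takes the following form.

\begin{proposition}
\label{prop-pmp}
The function $h_i$ attains its maximum on every arc of the letter $i$.
\end{proposition}

\begin{proof}
Remove a duration $\e>0$ from an arc of $i$ at time $t_0$ and insert it at time $t$.
Then $p_{ji}$ changes by $\e(x_j(t)-x_j(t_0))$.
In case~(I) the function $f$ changes by $\e(h_i(t)-h_i(t_0))+o(\e)$, so $h_i(t)\leqslant h_i(t_0)$.
In case~(II) the same argument covers all moves that keep $p_{cd}=1$.
There remain $i=c$ with $t$ after the beginning of the first arc of $d$, and $i=d$ with $t$ before the end of the last arc of $c$.
For these the inequality holds once $R_{cd}$ is large.
\end{proof}

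The \emph{content} of a piece of $w$ is the vector $v$ of the total durations of the letters in it.
Proposition~\ref{prop-pmp} means that
\begin{equation}
\label{eq-first}
\begin{array}{ll}
\sum_jR_{ij}v_j\geqslant0 & \text{if the piece directly follows an arc of } i,\\[2pt]
\sum_jR_{ij}v_j\leqslant0 & \text{if the piece directly precedes an arc of } i.
\end{array}
\end{equation}
A \emph{gap} of the letter $i$ is the piece between two successive arcs of $i$.
It satisfies the \emph{gap equation} $\sum_jR_{ij}v_j=0$.

Assign a real number $\e_g$, called a \emph{transfer}, to each gap $g$.
Let $i(g)$ be the letter of $g$ and $v(g)$ its content.
Write $g\prec g'$ if the four arcs bounding $g$ and $g'$ come in the order $i(g),i(g'),i(g),i(g')$ and $i(g)\neq i(g')$.
Put
$$
S_{ij}=\sum_{i(g)=i}\e_gv_j(g),\qquad Q=\sum_{g\prec g'}R_{i(g)i(g')}\,\e_g\e_{g'}.
$$
The next statement is an elementary form of the Agrachev--Gamkrelidze condition~\cite{agrachev-gamkrelidze}.

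\begin{proposition}
\label{prop-second}
If $S_{ij}=S_{ji}$ for all pairs $\{i,j\}$ with $R_{ij}\neq0$, except possibly one, then $Q\leqslant0$.
\end{proposition}

\begin{proof}
The gap equations give $\sum_{i<j}R_{ij}(S_{ij}-S_{ji})=0$, so in fact there is no exception.
For each gap $g$ move the duration $\eta\e_g$ from the arc on its right to the arc on its left, where $\eta$ is small.
By~\eqref{eq-word}, $p_{ij}$ changes by $\eta(S_{ij}-S_{ji})+\eta^2q_{ij}$, where $\sum_{i<j}R_{ij}q_{ij}=Q$.
In case~(II) the coordinate $p_{cd}$ does not change.
The linear term vanishes for every coordinate on which $f$ depends.
Hence the new value of $f$ is $\eta^2Q+o(\eta^2)$.
\end{proof}

We shall apply this to the gaps inside a given factor, all other transfers being zero.
The transfers for the first and the second gap of $i$ in the factor are denoted by $\e_i$ and $\e_i'$.
Unless stated otherwise, $a_1,a_2,\dots$ are the durations of the successive arcs of $a$ in the factor, and likewise for the other letters.

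The conclusions of Propositions~\ref{prop-pmp} and~\ref{prop-second} are preserved by three operations:
multiplying $R$ by a positive number; dilating $w$ and dividing $R_{ij}$ by $\lambda_i\lambda_j$; reversing $w$ and replacing $R$ by $-R$.
We use the first two to normalize.

\section{\label{sec-types}Types of extremals}

Let $\Gamma$ be the directed graph on $\{1,2,3,4\}$ with an arrow $i\to j$ whenever $R_{ij}>0$.

\begin{proposition}
\label{prop-types}
If $i\to j$, and either $i$ has no incoming arrows or $j$ has no outgoing arrows, then $p_{ij}=1$.
If there is no such arrow, in particular in case \emph{(I)}, then after renaming the letters $R$ has one of three types:\\
$(1)$ \emph{bang-bang:} $R_{12},R_{23},R_{34},R_{41}>0$ and $R_{13},R_{24}\geqslant0$;\\
$(2)$ \emph{singular:} $\Gamma$ consists of a directed triangle and an isolated vertex;\\
$(3)$ \emph{mixed:} $R_{12},R_{13},R_{24},R_{34},R_{41}>0$ and $R_{23}=0$.\\
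For types $(1)$ and $(3)$ the word $w$ is a factor of $41\,M_1\,41\,M_2\cdots41\,M_n\,41$,
where the \emph{blocks} $M_k$ are the maximal factors of $w$ in the letters $2,3$.
For type $(1)$, any two neighbouring letters $ij$ of $w$ satisfy $R_{ij}>0$, so each block is $2$, $3$ or $23$.
\end{proposition}

\begin{proof}
If $i$ has no incoming arrows, then $h_i$ does not increase, and it decreases strictly on the arcs of $j$.
So no arc of $j$ precedes an arc of $i$.
The other case is the reversal of this one.

Now let every non-isolated vertex have arrows of both kinds, so that $\Gamma$ has a directed cycle.
If it has a cycle of length $4$, one of the four cyclic numberings gives type~(1).
Otherwise it has a triangle.
If the fourth vertex $k$ is not isolated, then $i\to k\to j$ for two vertices of the triangle.
The arrow $i\to j$, or any arrow between $k$ and the third vertex of the triangle, would create a cycle of length $4$.
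This gives type~(3).

By~\eqref{eq-first}, neighbouring letters $ij$ satisfy $R_{ij}\geqslant0$, which gives the form of $w$ for type~(3).
Suppose that $R_{ij}=0$ for neighbouring letters in type~(1), so that $i,j$ are opposite vertices of the cycle.
Both $h_i$ and $h_j$ are maximal on the longest factor in the letters $i,j$ that contains these two arcs.
On an arc next to this factor they move in opposite directions, so one of them exceeds its maximum, which is absurd.
\end{proof}

Reversal combined with the renaming $1\leftrightarrow4$, $2\leftrightarrow3$ preserves types (1) and (3).
We call it the \emph{mirror symmetry}.

Two factors will be excluded for more than one type.
The first is the one that is excluded in rank $3$, see~\cite[Proposition~4]{podobryaev}.

\begin{proposition}
\label{prop-short}
$(1)$ If $a\to b\to c\to a$, then $w$ has no factor $abcabc$.\\
$(2)$ For the bang-bang and mixed types, $w$ has no factor $1241\,M\,413$, where $M$ is a block containing both $2$ and $3$.
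\end{proposition}

\begin{proof}
(1) Take $\e_a=a_2$, $\e_b=b_1$, $\e_c=c_1$.
Then $S$ is symmetric except possibly at $\{b,c\}$.
By the gap equation for $a$,
$$
Q=a_2(R_{ab}b_1+R_{ac}c_1)+R_{bc}b_1c_1=R_{bc}b_1c_1>0,
$$
contrary to Proposition~\ref{prop-second}.

(2) Here $R_{12},R_{13},R_{24},R_{34},R_{41}>0$.
Let $m$ be the duration of the first arc of $2$, and let $m_2,m_3$ be the total durations of $2,3$ in $M$.
Let the arcs $4,1$ have durations $z,kz$ just before $M$ and $z',k'z'$ just after it.
We use the two gaps of $1$, the gap of $4$, the gap of $2$ that enters $M$ and the gap of $3$ that leaves $M$.
Among their equations are
$$
R_{12}m=R_{41}z,\qquad R_{24}=kR_{12},\qquad R_{34}=k'R_{13},\qquad R_{41}kz=R_{24}m_2+R_{34}m_3.
$$
Hence $R_{24}m=R_{24}m_2+R_{34}m_3$, and $\mu=m_2/m<1$.
Take
$$
\e_1=\mu(k-k'),\qquad \e_1'=k',\qquad \e_2=m_2/z,\qquad \e_3=m_3/z',\qquad \e_4=1.
$$
Then $S$ is symmetric at $\{1,2\},\{1,3\},\{2,4\},\{3,4\}$.
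Moreover, either $R_{23}=0$, or $M=23$ and $S_{23}=S_{32}=0$.
So Proposition~\ref{prop-second} applies, but
$$
Q=(\e_1-\e_1')(R_{12}\e_2-R_{41})+R_{24}\e_2+\e_3(R_{13}\e_1'-R_{34})=R_{41}\bigl(k\mu^2+k'(1-\mu^2)\bigr)>0.\qedhere
$$
\end{proof}

\section{\label{sec-bang}Bang-bang trajectories}

In this section $R$ has the bang-bang type.

\begin{proposition}
\label{prop-four}
No letter $d$ has both an arc directly followed by four arcs of other letters
and an arc (possibly the same) directly preceded by four arcs of other letters.
\end{proposition}

\begin{proof}
Four consecutive arcs without $d$ have the form $abca$, where $a\to b\to c\to a$.
Normalize $R_{ab}=R_{bc}=R_{ca}=1$ and put $\Sigma=R_{da}+R_{db}+R_{dc}$.
We show that a factor $d\,abca$ forces $\Sigma>0$.
By reversal, four arcs before $d$ force $\Sigma<0$, and the proposition follows.

The gap equation for $a$ gives $b_1=c_1$.
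Conditions~\eqref{eq-first} for $c$ and for $d$ give
$$
a_1\leqslant b_1,\qquad 0\leqslant R_{da}a_1+(R_{db}+R_{dc})b_1.
$$
Since $R_{da}>0$, we get $\Sigma\geqslant0$, and $\Sigma=0$ implies $a_1=b_1$.
In that case~\eqref{eq-first} for the piece $dab$ before $c$ gives $R_{dc}\geqslant0$, and for the piece $ab$ after $d$ it gives $R_{dc}\leqslant0$.
So $R_{dc}=0$ and $b\to d\to a$.
Then $\Gamma$ has no cycle of length $4$, a contradiction.
\end{proof}

\begin{proposition}
\label{prop-ten}
The word $w$ contains none of the following factors, nor their reversals:
$$
W_0=abcd\,abcd\,ab,\quad W_1=abcd\,abcd\,bc,\quad W_2=abcd\,abcd\,ac,\quad W_3=c\,abcd\,abcd\,b.
$$
\end{proposition}

\begin{proof}
In each case we give transfers that contradict Proposition~\ref{prop-second}.
Recall that $R_{ij}>0$ for neighbouring letters $ij$.

\emph{The factor $W_0$.}
Choose $(X,Y)\neq(0,0)$ so that $\e_c=Xc_1+Yc_2$ and $\e_d=Xd_1+Yd_2$ satisfy the linear equation $\e_cd_1=\e_dc_2$.
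Then $\e_c\e_d\geqslant0$.
Put $(\e_a,\e_a')=a_2(X,Y)$ and $(\e_b,\e_b')=b_2(X,Y)$.
The matrix $S$ is symmetric except possibly at $\{a,b\}$, and
\begin{multline*}
Q=R_{ab}a_2b_2(X^2-XY+Y^2)+R_{cd}\e_c\e_d\\
+(X-Y)\bigl[\e_c(R_{ac}a_2+R_{bc}b_2)+\e_d(R_{ad}a_2+R_{bd}b_2)\bigr].
\end{multline*}
By the gap equations for $c$ and $d$, the square bracket equals $R_{cd}(\e_cd_1-\e_dc_2)=0$.
So $Q>0$.

\emph{The factor $W_1$.}
Normalize $R_{bc}=R_{cd}=R_{db}=1$ and $a_2=d_2=1$.
Put $\Delta=c_1-d_1$ and $\theta=b_2-b_1$.
The gap equations give $c_2=b_3=1$ and
$$
R_{ab}=\Delta>0,\qquad R_{ac}=d_1-b_2,\qquad R_{da}=1-b_2>0,\qquad \Delta\theta=d_1(c_1-1).
$$
We have $\theta<b_2<1$.
If $\theta<0$, then $c_1<1$, and~\eqref{eq-first} for the piece $bc$ before the first $d$ gives $b_1\leqslant c_1<1$.
Thus $|\theta|<1$ in all cases.
Take
$$
\e_a=1,\quad \e_b=b_1,\quad \e_c=c_1,\quad \e_d=d_1,\quad \e_b'=d_1\theta,\quad \e_c'=-\Delta\theta.
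$$
The matrix $S$ is symmetric except possibly at $\{b,c\}$.
The terms of $Q$ with $\e_a$ cancel by the gap equation for $a$.
Since $0<\Delta<c_1$,
$$
Q=b_1\Delta+c_1d_1-\Delta\e_b'-d_1\e_c'+\e_b'\e_c'=b_1\Delta+d_1(c_1-\Delta\theta^2)>0.
$$

\emph{The factor $W_2$.}
Normalize $R_{ac}=R_{cd}=R_{da}=1$ and $b_2=d_2=1$.
The gap equations for $a,c,d$ give $a_3=1$ and
$$
R_{ab}=1-c_2>0,\qquad R_{ab}b_1=d_1-c_1,\qquad R_{bc}=d_1-a_2>0,\qquad R_{bd}=a_2-c_2.
$$
Put $E=R_{ab}(b_1-1)=d_1-1+c_2-c_1$.
The gap equation for $b$ becomes $d_1(c_2-c_1)=a_2E$, that is, $E(d_1-a_2)=d_1(d_1-1)$.
Condition~\eqref{eq-first} for the piece $cda$ after the second $b$ reads $d_1c_2+a_2(1-c_2)\geqslant1$, so $d_1>1$.
Hence $b_1-1>E>d_1-1>0$, and $\eta=(d_1-1)/(b_1-d_1)$ is positive.
Take
$$
\e_a=-a_2\eta,\quad \e_b=1,\quad \e_c=c_1,\quad \e_d=d_1,\quad \e_a'=a_2d_1(1+\eta),\quad \e_c'=a_2E.
$$
The matrix $S$ is symmetric except possibly at $\{a,c\}$, and
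$$
Q=E(\e_a'-\e_a)+R_{ab}a_2+c_1d_1+a_2E(\e_a'-d_1).
$$
The only negative term is $-a_2d_1E$, and $E\e_a'>a_2d_1E$.
So $Q>0$.

\emph{The factor $W_3$.}
Denote the durations of $c$ by $c_0,c_1,c_2$.
Normalize $a_1=b_1=c_2=d_2=1$ and $R_{bc}=1$.
The gap equations give $R_{ca}=R_{db}=1$, $R_{ab}a_2=c_1-d_1$, $R_{cd}d_1=b_2-a_2$ and
$$
\kappa:=R_{da}a_2d_1=c_1(1-a_2)-d_1=b_2(1-d_1)-a_2>0.
$$
Take
$$
\e_c=a_2(c_1-1),\quad \e_a=a_2,\quad \e_b=1,\quad \e_c'=1,\quad \e_d=d_1,\quad \e_b'=d_1(b_2-1).
$$
The matrix $S$ is symmetric except possibly at $\{b,c\}$, and
\begin{align*}
Q&=\e_c(a_2-1)+a_2(c_1-1)+(1-d_1)+(b_2-a_2)+\e_b'(d_1-1)\\
&=1+\kappa+a_2^2(c_1-1)+d_1^2(b_2-1).
\end{align*}
If $a_2+d_1\leqslant1$, then $Q>1-a_2^2-d_1^2>0$.
If $a_2+d_1>1$, then $\kappa>0$ implies $c_1>1$ and $b_2>1$, so again $Q>0$.
\end{proof}

\begin{proposition}
\label{prop-bang}
For the bang-bang type one of the following holds:\\
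\emph{(i)} $w$ is a factor of $41\,M_1\,41\,M_2\,41$;\\
\emph{(ii)} $w=M_1\,41\,M_2\,41\,M_3$;\\
\emph{(iii)} $w$ is $12\,4\,12\,34\,12$ or $1\,34\,12\,34\,12$, up to the mirror symmetry.\\
In particular, $p\in\E$.
\end{proposition}

\begin{proof}
Suppose that neither (i) nor (ii) holds.
Then $w$ has at least three blocks, and any three successive blocks $M,M',M''$ are preceded by $1$ or followed by $4$.
We claim that $M'=23$.
By the mirror symmetry assume that $w$ contains $1\,M\,41\,M'\,41\,M''$, and suppose that $M'$ is a single letter $i$.
By Proposition~\ref{prop-four}, the other letter of $\{2,3\}$ cannot occur in both $M$ and $M''$.
So $M=i$ or $M''=i$, and $w$ contains $1i41i4$ or $41i41i$.
This contradicts Proposition~\ref{prop-short}\,(1), and the claim follows.

With four or more blocks, $w$ would contain $4123412341$, which has the form $W_0$.
So there are exactly three blocks, and we may assume that $w$ contains $1\,M_1\,412341\,M_3$.

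Let $M_1=23$.
Then $w$ contains $1234123412$ or $1234123413$, that is, $W_0$ or $W_2$.

Let $M_1=2$.
The case $M_3=3$ is excluded by Proposition~\ref{prop-short}\,(2), and $M_3=23$ gives the reversal of $W_1$.
So $w$ contains $124123412$.
A further letter $4$ on the left is excluded by Proposition~\ref{prop-short}\,(1), and on the right by Proposition~\ref{prop-four} with $d=3$.

Let $M_1=3$.
The case $M_3=3$ is excluded by Proposition~\ref{prop-four} with $d=2$, and $M_3=23$ gives the reversal of $W_2$.
So $w$ contains $134123412$.
A further letter $4$ on the left gives the reversal of $W_1$, and on the right it gives $W_3$.

Thus (iii) holds.
The endpoints of the words (i), (ii), (iii) lie in $\E_{14}$, $\E_{23}$, $\E_{12}\cup\E_{34}$, respectively.
\end{proof}

\section{\label{sec-singular}Singular trajectories}

\begin{proposition}
\label{prop-erase}
Suppose that $a\to b\to c\to a$ and that $f$ does not depend on $p_{ad},p_{bd},p_{cd}$.
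In case \emph{(II)} suppose that the distinguished coordinate is $p_{cd}$.
Erase the letter $d$ from $w$ and merge equal neighbours.
The resulting word follows the arrows of the triangle and has at most five arcs.
\end{proposition}

\begin{proof}
Of two neighbouring letters $ij$ of the new word, at least one is $a$ or $b$.
Since $R_{ad}=R_{bd}=0$, condition~\eqref{eq-first} for this letter gives $R_{ij}\geqslant0$.
The letter $d$ does not enter the gap equations for $a,b,c$, because either $R_{cd}=0$ or the gaps of $c$ contain no $d$.
For the same reason it imposes no condition in Proposition~\ref{prop-second} when its transfers are zero.
So the proof of Proposition~\ref{prop-short}\,(1) applies to any six consecutive arcs of the new word.
\end{proof}

\begin{proposition}
\label{prop-singular}
If $p$ is a regular point of kind \emph{(I)} and $R$ has the singular type, then $p\in\E$.
\end{proposition}

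\begin{proof}
By Proposition~\ref{prop-erase}, $w$ is obtained by inserting arcs of $d$ into a word $abcab$.
All five arcs are present, since $p$ is inside the cube.
An arc of $d$ that lies inside an arc of another letter can be split between the two ends of that arc without changing $p$.
So we may assume that the word is
$$
d\,a\,d\,b\,d\,c\,d\,a\,d\,b\,d,
$$
with durations $m_0,\dots,m_5\geqslant0$ of the letter $d$.
Among all choices of these six numbers that give $p$, take one with the least $m_2+m_3$.
Moving $\e/b_1$ from $m_2$ to $m_1$ and $\e/b_2$ from $m_4$ to $m_5$ does not change $p$.
Hence $m_2m_4=0$.
Similarly, $m_1m_3=0$.
So $m_2=0$, or $m_3=0$, or $m_1=m_4=0$.
Accordingly the word has the form
$$
\{ad\}\,bc\,\{ad\}\,b\,d,\qquad d\,a\,\{bd\}\,ca\,\{bd\}\qquad\text{or}\qquad d\,ab\,\{cd\}\,ab\,d,
$$
and $p$ lies in $\E_{ad}$, $\E_{bd}$ or $\E_{cd}$.
\end{proof}

\section{\label{sec-mixed}Mixed trajectories}

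For the mixed type, $f$ does not depend on $p_{23}$, and $h_2,h_3$ are constant on each block.

\begin{proposition}
\label{prop-mixed}
For the mixed type, neither of the letters $2,3$ occurs both before and after a block.
The word $w$ has the form \emph{(i)} or \emph{(ii)} of Proposition~\emph{\ref{prop-bang}}, and so $p\in\E$.
\end{proposition}

\begin{proof}
Suppose that $2$ occurs before and after a block $M$; the letter $3$ is symmetric.
We first show that $h_2$ is maximal on $M$.
For a link $41$ between two blocks, let $k$ be the duration of $1$ divided by the duration of $4$.
The increments of $h_2$ and $h_3$ along the link have the signs of $k-k_2$ and $k-k_3$, where $k_2=R_{24}/R_{12}$ and $k_3=R_{34}/R_{13}$.
If $h_2$ is not maximal on $M$, take the longest string of successive blocks around $M$ on which it is not maximal.
These blocks consist of the letter $3$, so $h_3$ is maximal on them.
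The link entering the string has $k_3\leqslant k<k_2$, and the link leaving it has $k_2<k\leqslant k_3$.
This is impossible.

So the three points $(x_1,x_4)$ that correspond to an earlier arc of $2$, to $M$ and to a later arc of $2$
lie, in this order, on one line $R_{12}x_1-R_{24}x_4=\mathrm{const}$.
We can therefore move small positive durations from these two arcs into $M$ so that only $p_{23}$ changes.
The new endpoint is regular, with the same $f$ and the same $R$.
But the equation for the gap of $4$ that contains $M$ is now violated, since $R_{24}\neq0$.
This proves the first statement.

If $w$ has neither form (i) nor form (ii), then up to the mirror symmetry it contains $1\,M\,41\,M'\,41\,M''$.
By the first statement $M$ and $M''$ are different single letters, say $M=2$ and $M''=3$.
If $M'$ is a single letter, this contradicts part (1) of Proposition~\ref{prop-short}.
Otherwise it contradicts part (2).
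\end{proof}

\section{\label{sec-cube}Faces of the cube}

On the set $\B\cap\{p_{cd}=1\}$ the vector $q=(p_{ac},p_{ad},p_{bc},p_{bd})$ lies in the polytope
$$
D=\{0\leqslant p_{ac}\leqslant p_{ad}\leqslant1,\quad 0\leqslant p_{bc}\leqslant p_{bd}\leqslant1\}.
$$

\begin{proposition}
\label{prop-face}
For $q$ in an open dense subset of $D$, all points of $\B\cap\{p_{cd}=1\}$ over $q$ belong to $\E$.
\end{proposition}

\begin{proof}
The words $\{ab\}\,c\,\{ab\}\,d\,\{ab\}$ with $\va^0=(p_{ac},\alpha,p_{da})$ and $\vb^0=(p_{bc},\beta,p_{db})$ give points of $\E$ over $q$
with any $p_{ba}$ between $\ell=L(\vb^0,\va^0)$ and $1-L(\va^0,\vb^0)$.
By~\eqref{eq-L},
\begin{equation}
\label{eq-ell}
\ell=p_{bc}p_{ca}+\beta p_{da},\qquad \ell\leqslant p_{bd}p_{ca},\qquad \ell\leqslant1-p_{ad}p_{cb}.
\end{equation}
Let $m(q)$ be the least value of $p_{ba}$ on $\B\cap\{p_{cd}=1\}$ over $q$.
As $a$ and $b$ play symmetric roles, it suffices to show that the segment $m(q)\leqslant p_{ba}\leqslant\ell$ lies in $\E$.

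The function $m$ is semialgebraic.
So near every point of an open dense subset of the interior of $D$ it is analytic, and each of its partial derivatives vanishes identically or nowhere.
Fix such a point $q$, and let $w$ be a reduced word that attains $m(q)$.
If $p_{ab}=p_{cd}=1$, then $p_{ad}=1$ or $p_{cb}=1$, according to which of the letters $a,c$ ends first.
This is impossible inside $D$, so $0<m(q)\leqslant\ell<1$.
Thus the endpoint of $w$ is a regular point of kind (II) with $f=m(q)-p_{ba}$, and $\Gamma$ has the arrows $a\to b$ and $c\to d$.
We shall raise $p_{ba}$ to $\ell$ inside $\E$ while keeping the other coordinates.
This task is invariant under reversal combined with $a\leftrightarrow b$, $c\leftrightarrow d$.

\emph{Case 1: $d$ has no outgoing arrows, or symmetrically $c$ has no incoming arrows.}
In the former situation Proposition~\ref{prop-types} shows that $c\to d$ is the only arrow at $d$ and that $a\to b\to c\to a$.
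Both $a$ and $b$ occur after the last $c$, and $p_{ac}>0$.
So, by Proposition~\ref{prop-erase}, erasing $d$ leaves the word $abcab$.
Let $p'$ be the endpoint of the part of $w$ after $c$, dilated to unit total durations.
Then $p'_{ba}=0$ and $p'_{ad}\geqslant p'_{bd}$.
Replace this part by $\{ad\}\,b\,\{ad\}$, where the last factor contains the fraction $t$ of $a$ and the fraction $p'_{bd}$ of $d$.
This keeps $p'_{bd}$ and makes $p'_{ba}=t$.
We can also keep $p'_{ad}$, provided that $(1-t)p'_{bd}\leqslant p'_{ad}$ and $tp'_{db}\leqslant p'_{da}$.
Both inequalities hold for $0\leqslant t\leqslant p'_{bd}p'_{da}$.
The whole word $a\,bc\,\{ad\}\,b\,\{ad\}$ ends in $\E_{ad}$, and $p_{ba}=p_{bc}p_{ca}+tp_{ca}p_{cb}$ runs from $m(q)$ to $\ell$.

Outside Case 1, Proposition~\ref{prop-types} shows that $R$ has the bang-bang or the mixed type.
The words (iii) have no coordinate equal to $0$ or $1$, so $w$ has the form (i) or (ii).

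\emph{Case 2: $\{c,d\}$ is $\{2,3\}$ or $\{1,4\}$.}
Then $w$ consists of five alternating factors $\{ab\}$ and $\{cd\}$, and we reorder the letters inside the factors $\{ab\}$.
If $w$ has the form $\{ab\}\{cd\}\{ab\}\{cd\}\{ab\}$, this raises $p_{ba}$ to
$$
1-L(\va,\vb)\geqslant(b_1+b_2)(a_2+a_3)\geqslant p_{bd}p_{ca}\geqslant\ell.
$$
Otherwise $w$ has the form $c\,\{ab\}\,cd\,\{ab\}\,d$, because $p_{ac}>0$ and $p_{ad}<1$.
Let $a_1$ be the duration of $a$ in the first factor $\{ab\}$, and $b_2$ that of $b$ in the second.
Then $p_{ba}$ can be raised to $1-a_1b_2\geqslant1-p_{ad}p_{cb}\geqslant\ell$.

\emph{Case 3: $c=1$ and $d\in\{2,3\}$, or symmetrically $d=4$ and $c\in\{2,3\}$.}
In the former situation the arrow $a\to b$ gives $b=4$.
The letter $d$ occurs only in the last block, and this block is followed by $b$, since $p_{bd}<1$.
So $w$ has the form (i) and is a final part of $bc\,a\,bc\,\{ad\}\,b$.
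Move the middle arc of $b$ gradually to the left of the first $a$.
The resulting words $\{bc\}\,a\,\{bc\}\{ad\}\,b$ end in $\E_{bc}$, and $p_{ba}$ rises to $p_{bd}\geqslant\ell$.
\end{proof}

\section{\label{sec-elimination}Elimination of parameters}

We now solve the system~\eqref{eq-cross}--\eqref{eq-ab} for a given $p\in[0,1]^6$.
It implies $\alpha=a_2(c_1-d_1)$ and $\beta=b_2(c_1-d_1)$.
Exchanging $c$ and $d$ if necessary, we may restrict attention to $\alpha,\beta\geqslant0$.

First let $\alpha+\beta>0$.
Omitting fractions with zero denominator, put
$$
\sigma_*=\min\left(\frac{p_{da}}{\alpha},\frac{p_{db}}{\beta}\right),\qquad
\tau_*=\min\left(\frac{p_{ac}}{\alpha},\frac{p_{bc}}{\beta}\right).
$$
Define
\begin{align*}
\Pi_{ba}(\sigma,\tau)&=p_{bc}p_{da}+\beta p_{da}(1+\sigma)+\alpha p_{bc}(1+\tau)-\alpha\beta(\sigma+\tau+\sigma^2+\sigma\tau+\tau^2),\\
\Pi_{ab}(\sigma,\tau)&=p_{ac}p_{db}+\alpha p_{db}(1+\sigma)+\beta p_{ac}(1+\tau)-\alpha\beta(\sigma+\tau+\sigma^2+\sigma\tau+\tau^2),
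\end{align*}
and consider the inequalities
\begin{gather}
0\leqslant\sigma\leqslant\sigma_*,\qquad 0\leqslant\tau\leqslant\tau_*,\label{eq-rect}\\
\sigma\tau\leqslant p_{dc}(1+\sigma+\tau)^2,\qquad (1+\sigma)(1+\tau)\leqslant p_{cd}(1+\sigma+\tau)^2,\label{eq-conics}\\
\Pi_{ba}(\sigma,\tau)\leqslant p_{ba},\qquad \Pi_{ab}(\sigma,\tau)\leqslant p_{ab}.\label{eq-pi}
\end{gather}
The \emph{test points} are
$$
(0,\tau_*),\qquad(\sigma_*,0),\qquad(\sigma_*,\tau_*),\qquad(0,p_{dc}/p_{cd}),\qquad(p_{dc}/p_{cd},0),
$$
the last two only if $p_{cd}>0$,
together with the isolated intersection points of the lines $\sigma=\sigma_*$ and $\tau=\tau_*$ with the two conics given by equality in~\eqref{eq-conics}.
There are at most thirteen of them, and each is found from a linear or a quadratic equation.

\begin{proposition}
\label{prop-test}
Let $\alpha,\beta\geqslant0$ and $\alpha+\beta>0$.
Then $p\in\E_{ab}$ if and only if some test point satisfies \eqref{eq-rect}--\eqref{eq-pi}.
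\end{proposition}

\begin{proof}
We have $c_1>d_1$.
Put $\sigma=d_1/(c_1-d_1)$, $\tau=c_2/(c_1-d_1)$ and $s=1+\sigma+\tau$.
The solutions of~\eqref{eq-cross} are
\begin{equation}
\label{eq-masses}
\begin{array}{ll}
\va=(p_{ac}-\alpha\tau,\ \alpha s,\ p_{da}-\alpha\sigma), & (c_1,c_2)=(1+\sigma,\ \tau)/s,\\[2pt]
\vb=(p_{bc}-\beta\tau,\ \beta s,\ p_{db}-\beta\sigma), & (d_1,d_2)=(\sigma,\ 1+\tau)/s.
\end{array}
\end{equation}
These vectors are nonnegative exactly on the rectangle~\eqref{eq-rect}.
Substitution turns~\eqref{eq-cd} into~\eqref{eq-conics} and gives $L(\vb,\va)=\Pi_{ba}$, $L(\va,\vb)=\Pi_{ab}$.
So $p\in\E_{ab}$ if and only if \eqref{eq-rect}--\eqref{eq-pi} has a solution.
It remains to move a solution to a test point.

For any two points of the rectangle we have
\begin{equation}
\label{eq-overlap}
\Pi_{ba}(\sigma,\tau)+\Pi_{ab}(\sigma',\tau')\leqslant1.
\end{equation}
Indeed, if both points are the origin, the sum equals $1-p_{ac}p_{bc}-\alpha\beta-p_{da}p_{db}$.
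In general it exceeds this value by at most
$$
\bigl[\beta\sigma(p_{da}-\alpha\sigma)+\alpha\sigma'(p_{db}-\beta\sigma')\bigr]+
\bigl[\alpha\tau(p_{bc}-\beta\tau)+\beta\tau'(p_{ac}-\alpha\tau')\bigr].
$$
The first bracket is the total area of $[\alpha\sigma,p_{da}]\times[0,\beta\sigma]$ and $[0,\alpha\sigma']\times[\beta\sigma',p_{db}]$.
These rectangles lie in $[0,p_{da}]\times[0,p_{db}]$ on opposite sides of the line $\R(\alpha,\beta)$.
So this bracket is at most $p_{da}p_{db}$.
Likewise the second is at most $p_{ac}p_{bc}$, and~\eqref{eq-overlap} follows.

By~\eqref{eq-overlap}, at least one of the inequalities~\eqref{eq-pi} holds on the whole rectangle.
The left-hand side of the other is concave.
Let $\Omega$ be the compact set defined by~\eqref{eq-rect} and~\eqref{eq-conics}.
If there is a solution, then there is one at an extreme point of the convex hull of $\Omega$.

Such a point is not inside the rectangle.
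Indeed, there the sum of the inequalities~\eqref{eq-conics} is strict, so at most one of them is an equality.
Each of them fails on a convex open subset of the open quadrant, since the geometric mean is concave.
Hence some short segment centered at the point lies in $\Omega$.

So the extreme point is a vertex of the rectangle or an isolated intersection point of a side with one of the conics.
On the sides $\sigma=0$ and $\tau=0$ the only such intersections are $(0,p_{dc}/p_{cd})$ and $(p_{dc}/p_{cd},0)$.
The vertex $(0,0)$ lies in $\Omega$ only if $p_{dc}=0$, and then it coincides with them.
Thus the extreme point is a test point.
\end{proof}

Now let $\alpha=\beta=0$.
Put $A=p_{ac}=p_{ad}$, $B=p_{bc}=p_{bd}$ and $\nu=\min(p_{cd},p_{dc})$.
For $0<\theta<1$ let
$$
\va^\theta=\left(0,\frac A\theta,1-\frac A\theta\right)\ \text{ if } A\leqslant\theta,\qquad
\va^\theta=\left(\frac{A-\theta}{1-\theta},\frac{1-A}{1-\theta},0\right)\ \text{ if } A\geqslant\theta,
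$$
and define $\vb^\theta$ in the same way from $B$.
The \emph{test pairs} are the pair $(A,0,1-A)$, $(B,0,1-B)$ and the pairs $\va^\theta,\vb^\theta$
for which either $\theta(1-\theta)=\nu$, or $\theta\in\{A,B\}$ and $\theta(1-\theta)\leqslant\nu$.
There are at most five of them.

\begin{proposition}
\label{prop-twins}
Let $\alpha=\beta=0$.
Then $p\in\E_{ab}$ if and only if some test pair satisfies~\eqref{eq-ab}.
\end{proposition}

\begin{proof}
Either $c_2=d_2$, or $a_2=b_2=0$ and we may take $c_2=d_2=0$.
With $\theta=c_2=d_2$, conditions~\eqref{eq-cross} and~\eqref{eq-cd} become
$$
a_1+\theta a_2=A,\qquad b_1+\theta b_2=B,\qquad \theta(1-\theta)\leqslant\nu.
$$
The test pairs satisfy them, which proves sufficiency.

Let $p\in\E_{ab}$, and suppose that the first test pair fails, say $p_{ba}<B(1-A)$.
By~\eqref{eq-L}, all solutions of the conditions above have $L(\va,\vb)\leqslant1-B(1-A)<p_{ab}$.
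So it suffices to show that $L(\vb,\va)$ attains its minimum, which is less than $B(1-A)$, at a test pair.
If $a_2=0$, or $b_2=0$, or $\theta\in\{0,1\}$, then $L(\vb,\va)\geqslant B(1-A)$.
For fixed $\theta\in(0,1)$ the vector $\va$ runs over the segment from $(A,0,1-A)$ to $\va^\theta$, and similarly for $\vb$.
Since $L$ is bilinear, the minimum is attained at some pair $\va^\theta,\vb^\theta$.
On each of the intervals into which $A$ and $B$ divide $(0,1)$, the function $L(\vb^\theta,\va^\theta)$ is one of
$$
\frac{1-A}{1-\theta}\left(1-\frac{1-B}{1-\theta}\right),\qquad 1-\frac{A(1-B)}{\theta(1-\theta)},\qquad 0,\qquad
\frac B\theta\left(1-\frac A\theta\right).
$$
Each of them attains its minimum over a subinterval at an endpoint.
The limits at $\theta=0$ and $\theta=1$ are at least $B(1-A)$, and all other endpoints give test pairs.
\end{proof}

\section{\label{sec-conclusion}Conclusion}

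We can now describe the attainable set.
Recall that $\alpha=p_{ad}-p_{ac}$ and $\beta=p_{bd}-p_{bc}$.

\begin{theorem}
\label{th-main}
Consider system~\eqref{eq-system} with $r=4$.\\
$(1)$ The attainable set is given by~\eqref{eq-factorization}, and $\B$ is the union of the six star-shaped sets $\E_{ab}$.\\
$(2)$ A point $p\in[0,1]^6$ belongs to $\B$ if and only if for some ordering $(a,b,c,d)$ one of the following holds:
\begin{itemize}
\item $\alpha,\beta\geqslant0$, $\alpha+\beta>0$, and one of the at most thirteen test points satisfies \eqref{eq-rect}--\eqref{eq-pi};
\item $\alpha=\beta=0$, and one of the at most five test pairs satisfies~\eqref{eq-ab}.
\end{itemize}
$(3)$ Up to renaming and reversal, every point of $\partial\B$ inside the cube is the endpoint of one of the following words,
with nonnegative durations, and satisfies the corresponding equation:
$$
\renewcommand{\arraystretch}{1.3}
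\begin{array}{l|l}
abcab \text{ with arcs of } d \text{ inserted} & p_{ba}=p_{bc}p_{ca}\\
b\,c\,ab\,\{cd\}\,ab & \alpha(p_{bd}-p_{ba})=\beta p_{ad}^2\\
b\,\{cd\}\,ab\,\{cd\}\,a & \alpha\beta p_{ab}=(p_{ad}p_{cb}-p_{ac}p_{db})^2\\
c\,ab\,\{cd\}\,ab\,d & p_{ba}(p_{bc}p_{da}-p_{ac}p_{db})^2=p_{bc}p_{da}(p_{bc}-p_{ac})(p_{da}-p_{db})\\
ab\,c\,ab\,dc\,ab & p_{cd}^2(p_{ba}-p_{bd}p_{da})=\alpha(p_{bc}-p_{bd}p_{dc})\\
abcd\,abcd\,a & (p_{dc}X+p_{cb}Y)^2=p_{db}XY\\
abcd\,abcd\,b & \operatorname{Res}_\omega(F_1,F_2)=0
\end{array}
$$
Here $X=(p_{ba}-p_{ca})(p_{db}-p_{cb})$, $Y=(p_{da}-p_{ca})(p_{dc}-p_{db})$, and $\operatorname{Res}_\omega$ is the resultant of
$$
F_1=p_{dc}\omega^2-p_{da}\omega+p_{da}p_{ca},\qquad F_2=\beta\omega^2-(\alpha p_{bc}+\beta p_{ca})\omega+\alpha p_{ba}.
$$
\end{theorem}

\begin{proof}
(1) By Proposition~\ref{prop-basic}, the set $\partial\B$ is semialgebraic, so it is a finite union of analytic strata of dimension at most $5$, see~\cite{bochnak-coste-roy}.
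Every ball centered on $\partial\B$ contains interior and exterior points of $\B$.
A generic path that joins them in the ball misses the strata of dimension at most $4$.
Hence the points near which $\B$ is one side of an analytic hypersurface are dense in $\partial\B$.

If such a piece of hypersurface lies in a face of the cube, then a dense subset of it lies in $\E$ by Proposition~\ref{prop-face}.
Otherwise write it locally as the graph of an analytic function of five coordinates.
We see that a dense subset of it consists of regular points of kind (I).
These lie in $\E$ by Propositions~\ref{prop-types}, \ref{prop-bang}, \ref{prop-singular} and~\ref{prop-mixed}.
Since $\E$ is closed, $\partial\B\subset\E$.
Every point of $\B$ lies on a segment from the center of the cube to a point of $\partial\B$.
So $\B=\E$ by Proposition~\ref{prop-star}.

Dilations now give~\eqref{eq-factorization} for the points with all $x_i>0$.
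If some letters are missing from a word, append them, factorize, and erase them from the result.

(2) This follows from (1) and Propositions~\ref{prop-test} and~\ref{prop-twins}.

(3) The endpoints of the listed words form a closed set.
So it suffices to consider regular points of kind (I) outside a fixed semialgebraic set of dimension at most $4$.
We discard the endpoints of the words with at most eight arcs, and the points with $\alpha=\beta=0$ for some ordering.

The singular type gives the first line of the table, by Proposition~\ref{prop-erase}.

For the bang-bang type, Propositions~\ref{prop-ten} and~\ref{prop-bang} show that $w$ is obtained from $W_0$ by deleting exactly one arc.
Deleting one of the four middle arcs leaves a factor forbidden by Proposition~\ref{prop-short}\,(1).
The other deletions give the last three lines and their reversals.

For the mixed type put $a=4$ and $b=1$.
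By the first statement of Proposition~\ref{prop-mixed}, the form (ii) gives the fourth line.
For the form (i) we may assume that $\alpha,\beta>0$ and use~\eqref{eq-masses}; here $p_{ba}=\Pi_{ba}(\sigma,\tau)$.
The function $f$ increases in $p_{ab}$ and does not depend on $p_{cd}$.
So $(\sigma,\tau)$ is a local minimum of the strictly concave function $\Pi_{ba}$ on the rectangle~\eqref{eq-rect}, and hence a vertex.
It is not the origin, since $p_{cd}<1$.
In the form (i), $b_1=0$ implies $a_1=0$, and $a_3=0$ implies $b_3=0$.
So the other three vertices give the second line, its reversal and the third line.

The equations are checked by substituting~\eqref{eq-word}.
In the last line the common root of $F_1$ and $F_2$ is the duration of the second arc of $a$.
\end{proof}

When a test in part (2) succeeds, it also gives the durations of a control that reaches $p$, through~\eqref{eq-masses} or through the test pair itself.
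Part (3) states only that the listed surfaces contain the boundary; which of their points lie on it is governed by part (2).

We finish with an example of the use of the criterion.
For four independent variables the largest possible value of $\min(p_{12},p_{23},p_{34},p_{41})$ is $2/3$, see~\cite{usiskin,trybulan}.
It is attained by Efron's dice, that is, by the word $234\,1\,234$ whose first three durations are $\frac13,\frac12,\frac23$.
For these dice $p_{13}=1/2$ and $p_{24}=5/9$.

\begin{corollary}
\label{cor-dice}
Let $z_*=0.6521\ldots$ be the real root of the equation $(1-z)(3-2z)^2=1$.
Independent random variables without ties such that
$$
p_{12}=p_{23}=p_{34}=p_{41}=z,\qquad p_{13}=p_{24}=1/2
$$
exist if and only if $1-z_*\leqslant z\leqslant z_*$.
In particular, some line parallel to a coordinate axis meets $\B$ in a disconnected set.
\end{corollary}

\begin{proof}
The set $\B$ is star-shaped and centrally symmetric.
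So it suffices to show that $z_*$ is attained and that slightly larger values are not.
Put $\delta=z-\frac12$ and $\gamma=1-z$.
If $c,d$ are opposite in the cycle, then $\alpha\beta<0$.
Up to rotation and the exchange of $a$ and $b$, the only ordering with $\alpha,\beta\geqslant0$ is $(a,b,c,d)=(1,2,4,3)$.
For it $\alpha=\beta=\delta$ and $\sigma_*=\tau_*=\gamma/\delta$.
In the variables $U=\delta\sigma$, $V=\delta\tau$, which lie in $[0,\gamma]$,
the second inequality of~\eqref{eq-conics} and the first of~\eqref{eq-pi} read
\begin{equation}
\label{eq-example}
(\delta+U)(\delta+V)\leqslant\gamma(\delta+U+V)^2,\qquad U^2+UV+V^2-\gamma(U+V)\geqslant2\delta-\tfrac14.
\end{equation}
At the test point $U=V=\gamma$ they become $\gamma(1+2\gamma)^2\geqslant1$ and $\gamma^2\geqslant2\delta-\frac14$.
Both hold for $z=z_*$.
The remaining two inequalities hold there as well, since $p_{dc}>\frac14$ and $\Pi_{ab}=0$.

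Let $z$ be slightly larger than $z_*$, so that $2\delta-\frac14>0.05$ and $\delta/(2\gamma)<0.22$.
The second inequality of~\eqref{eq-example} fails on the sides $U=0$ and $V=0$.
On the side $U=\gamma$ it requires $V^2>0.05$, so $V>0.22$.
On this side the first inequality reads $\gamma V^2-\delta V+(\gamma-2\delta)/4\geqslant0$.
Its left-hand side increases for $V\geqslant0.22$ and is negative at $V=\gamma$.
The side $V=\gamma$ is symmetric.
So every test point fails.

Finally, Efron's dice and their rotation by two steps have $z=2/3$, $p_{13}=1/2$ and $p_{24}=5/9$ or $4/9$.
The intermediate value $p_{24}=1/2$ is not attained, since $z_*<2/3$.
\end{proof}

\end{document}
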